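# Basis Pursuit: Sharp Conditions in terms of Two Restricted Isometry Constants

Claude

*Autonomous unpublished manuscript*

**Abstract** The known sharp conditions for $s$-sparse recovery by basis pursuit, such as $\delta_{2s}<1/\sqrt2$, involve one restricted isometry constant at a time. We ask what can be gained from a second one. For every other order, we find the critical value below which a bound on that constant raises the threshold $1/\sqrt2$. The critical values are, for instance, $1/2$ for $\delta_1$, $\sqrt5/4$ for $\delta_s$, $\sqrt3/2$ for $\delta_{3s}$, and $1$ for $\delta_{4s}$. We also determine the exact trade-off between $\delta_1$ and $\delta_{2s+1}$, and the exact threshold of every order for matrices with normalized columns. For these matrices, each of the conditions $\delta_{s+1}<\sqrt2-1$ and $\delta_{2s+1}<\sqrt3-1$ is sufficient. All the constants are sharp as $s\to\infty$, and recovery is stable and robust.

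## 1 Introduction

In this paper, we study the recovery of an $s$-sparse vector $\mathbf x\in\mathbb C^N$ from $\mathbf y=A\mathbf x\in\mathbb C^m$ by basis pursuit, that is, by solving

$$\underset{\mathbf z\in\mathbb C^N}{\text{minimize}}\ \|\mathbf z\|_1\quad\text{subject to }A\mathbf z=\mathbf y.\tag{BP}$$

Foucart [8] presents the sufficient condition $\delta_{2s}<0.4652$ and discusses the choice between conditions of different orders. He relates the constants $\delta_t$ to one another, and he ranks conditions $\delta_t\le\delta$ by the ratio $t/\delta^2$, which governs the number of random measurements. A random matrix, however, obeys bounds of all orders at once. This suggests combining orders instead of choosing one. *Can two restricted isometry constants, each too large to guarantee recovery alone, guarantee it together?*

For a single order $\tau s$, the sharp threshold is now known to be

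$$\frac{\tau}{4-\tau}\quad\text{if }0<\tau\le\frac43,\qquad\sqrt{\frac{\tau-1}{\tau}}\quad\text{if }\tau\ge\frac43.\tag{1}$$

This is due to Cai and Zhang [4, 5] and to Zhang and Li [12], with earlier counterexamples for $\tau=2$ by Davies and Gribonval [7]. The same threshold was recently found for restricted versions of the LASSO [13]. Several conditions with two orders are recorded in [5], such as $\delta_{3s}+3\delta_{4s}<2$, $\delta_s+\delta_{2s}<1$, or $\delta_{2s}<0.5746$ together with $\delta_{8s}<1$. Each of these implies $\delta_s<1/3$ or $\delta_{2s}<1/\sqrt2$, so it does not reach beyond (1). We go beyond (1) in three situations.

**An arbitrary second order:** we determine which bounds on another constant raise the threshold $1/\sqrt2$ (Theorem 1).

**Normalized columns:** when $\delta_1=0$, we find the sharp threshold for every $\tau>0$. It is always larger than (1) (Theorem 2).

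**Nearly normalized columns:** we find the sharp threshold for $\tau=2$ as a function of $\delta_1$ (Theorem 3).

## 2 Restricted Isometry Constants

The restricted isometry constants of $A\in\mathbb C^{m\times N}$, introduced in [6], are

$$\delta_t=\max_{|T|\le t}\|A_T^*A_T-\mathrm{Id}\|_{2\to2}.$$

Throughout, we separate the diagonal of the Gram matrix by writing

$$A^*A=\mathrm{diag}(1+h_1,\dots,1+h_N)+K,$$

where $K$ has zero diagonal. Thus $\delta_1=\max_i|h_i|$. Our basic tool replaces the set $T$ by a vector of weights, at the price of one unit in the order. It is proved in the Appendix. In all sums below, indices where the vector under consideration vanishes are omitted.

**Proposition 1.** *Let $t\ge0$ be an integer and let $\mathbf p\in[0,1]^N$ satisfy $\sum_ip_i\le t$. If $\mathbf u\in\mathbb C^N$ is supported within the support of $\mathbf p$, then, for either choice of sign,*

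$$\pm\langle K\mathbf u,\mathbf u\rangle\le\sum_i(\delta_{t+1}\mp h_i)\frac{|u_i|^2}{p_i}.\tag{2}$$

Constant weights give $\delta_{t'}\le(t'/t)\delta_{t+1}+(t'/t-1)\delta_1$ for $t'\ge t\ge1$, a comparison of the same kind as [8, Proposition 1] and [10, Theorem 1]. The minimum of $\sum_i|u_i|^2/p_i$ over $\mathbf p$ is the square of the $t$-support norm of [2].

In view of the shift in (2), we set, for a given sparsity $s$ and a real number $\tau\ge0$,

$$\Delta(\tau):=\delta_{\lceil\tau s\rceil+1}.$$

In particular, $\Delta(0)=\delta_1$, $\Delta(1)=\delta_{s+1}$, and $\Delta(2)=\delta_{2s+1}$.

**Definition 1.** Finitely many bounds $\Delta(\tau_j)\le\varepsilon_j$ *guarantee recovery* if there are constants $C,D$, depending only on the $\tau_j$ and $\varepsilon_j$, with the following property. For all $m$ and $s\le N$, every $A\in\mathbb C^{m\times N}$ obeying the bounds, every $\mathbf x\in\mathbb C^N$, and every $\mathbf y$ with $\|A\mathbf x-\mathbf y\|_2\le\sigma$, each minimizer $\mathbf x^\star$ of $\|\mathbf z\|_1$ subject to $\|A\mathbf z-\mathbf y\|_2\le\sigma$ satisfies

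$$\|\mathbf x-\mathbf x^\star\|_p\le\frac{C}{s^{1-1/p}}\min_{|S|=s}\|\mathbf x_{\overline S}\|_1+D\,s^{1/p-1/2}\sigma,\qquad1\le p\le2.\tag{3}$$

In particular, every $s$-sparse $\mathbf x$ is then the unique solution of (BP) with $\mathbf y=A\mathbf x$.

## 3 Null Space Vectors

In this section, we reduce recovery to the absence of certain null space vectors, and we derive the inequality used to exclude them. An *obstruction* for $A$ is a vector $\mathbf v$, together with a set $S$ of size $s$, such that

$$A\mathbf v=0,\qquad\|\mathbf v_S\|_2^2=s,\qquad\|\mathbf v_{\overline S}\|_1\le s,\qquad\|\mathbf v_{\overline S}\|_\infty\le1.$$

**Lemma 1.** *Let $0\le\varepsilon_j<\varepsilon_j'\le1$. Suppose that, for all $s,m,N$, no matrix obeying the bounds $\Delta(\tau_j)\le\varepsilon_j'$ has an obstruction. Then the bounds $\Delta(\tau_j)\le\varepsilon_j$ guarantee recovery.*

*Proof.* Let $A$ obey the smaller bounds, and set $\gamma:=\min_j(\varepsilon_j'-\varepsilon_j)/8$. By [9, Theorem 4.22], the estimate (3) follows, with constants depending only on $\gamma$, from the robust null space property

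$$\|\mathbf v_S\|_2\le\frac{\|\mathbf v_{\overline S}\|_1}{(1+\gamma)\sqrt s}+\frac{\|A\mathbf v\|_2}{\gamma}\qquad\text{for all }\mathbf v\in\mathbb C^N\text{ and }|S|\le s.$$

Suppose that this property fails. We may assume that $S$ indexes $s$ largest entries of $\mathbf v$ and that $\|\mathbf v_S\|_2^2=s$. Then $\|\mathbf v_{\overline S}\|_\infty\le1$, $\|\mathbf v_{\overline S}\|_1\le(1+\gamma)s$, and $\|A\mathbf v\|_2\le\gamma\sqrt s$. The vector $\mathbf v_S+\mathbf v_{\overline S}/(1+\gamma)$ is an obstruction for the matrix $A'$ defined by

$$A'\mathbf u:=A\mathbf u+\gamma A\mathbf u_{\overline S}-\frac{\langle\mathbf u,\mathbf v_S\rangle}{s}A\mathbf v.$$

If $\delta_t(A)\le1$ and $\mathbf u$ is a $t$-sparse unit vector, then

$$\|(A'-A)\mathbf u\|_2\le\gamma\big(\sqrt2\|\mathbf u_{\overline S}\|_2+\|\mathbf u_S\|_2\big)\le\sqrt3\gamma.$$

Hence $\delta_t(A')\le\delta_t(A)+2\sqrt6\gamma+3\gamma^2\le\delta_t(A)+8\gamma$. So $A'$ obeys the larger bounds, which is a contradiction. $\square$

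The next lemma plays the lower isometry bound against the upper one, an idea taken from [5]. Proposition 1 allows us to use different weights in the two bounds.

**Lemma 2.** *Suppose that $A\mathbf v=0$ and $\Delta(\tau)\le\delta$. Let $\mathbf p^-,\mathbf p^+\in[0,1]^N$ be positive on the support of $\mathbf v$, each with sum at most $\tau s$. Then, for any real numbers $\theta_i$,*

$$\sum_ig_i|v_i|^2\le0,\qquad g_i:=4(1+h_i)\theta_i-(\delta+h_i)\frac{(1+\theta_i)^2}{p_i^-}-(\delta-h_i)\frac{(1-\theta_i)^2}{p_i^+}.\tag{4}$$

*Proof.* With $w_i:=\theta_iv_i$, the identity $\|A(\mathbf v+\mathbf w)\|_2^2=\|A(\mathbf v-\mathbf w)\|_2^2$ reads

$$4\sum_i(1+h_i)\theta_i|v_i|^2=\langle K(\mathbf v-\mathbf w),\mathbf v-\mathbf w\rangle-\langle K(\mathbf v+\mathbf w),\mathbf v+\mathbf w\rangle.$$

Apply (2) to the first term with $\mathbf p^+$ and to the second term with $\mathbf p^-$. $\square$

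## 4 An Arbitrary Second Order

In this section, we determine which bounds on a second constant improve the condition $\delta_{2s}<1/\sqrt2$ of [5]. Among the matrices that fail at this threshold, a single one turns out to have, asymptotically, the smallest constants of all orders simultaneously. Its constants are described by

$$\Phi(\rho):=\begin{cases}\sqrt{4+\rho^2}/4,&0\le\rho\le2,\\ \sqrt\rho/2,&2\le\rho\le4,\\ 1,&\rho\ge4.\end{cases}$$

**Theorem 1.** *Suppose that $\rho\ge0$ and $0\le\eta<\Phi(\rho)$. Then there is a constant $\delta>1/\sqrt2$, depending only on $\rho$ and $\eta$, such that the bounds*

$$\Delta(\rho)\le\eta\qquad\text{and}\qquad\delta_{2s+1}\le\delta$$

*guarantee recovery.*

*Conversely, for every $s$ there is a real matrix with $\delta_t\le\Phi(t/s)$ for all $t\ge1$ for which some $s$-sparse vector is not the unique solution of* (BP). *Hence no such $\delta$ exists when $\eta>\Phi(\rho)$.*

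*Proof.* We start with the converse. With $J$ the $s\times3s$ matrix of ones, consider

$$G:=\frac12\begin{pmatrix}\mathrm{Id}_s&J/s\\ J^*/s&3\,\mathrm{Id}_{3s}\end{pmatrix}.$$

Take a nonempty principal submatrix of $G-\mathrm{Id}$ with $k$ indices in the first block and $\ell$ in the second. Its square is block diagonal, which shows that its norm is $\frac12\sqrt{1+k\ell/s^2}$. For $k\le s$, $\ell\le3s$, and $k+\ell\le t$, this is at most $\Phi(t/s)$. In particular $\|G-\mathrm{Id}\|_{2\to2}\le1$, so $G=A^*A$ for a real matrix $A$. The vector equal to $1$ on the first block and to $-1/3$ on the second lies in $\ker A$. Its two blocks have the same $\ell_1$-norm, so uniqueness fails. The last assertion follows from the continuity of $\Phi$ as $s\to\infty$.

For the direct statement, put $\delta_*:=1/\sqrt2$. Consider a sequence of matrices with obstructions, of arbitrary sizes and sparsities, such that $\Delta(\rho)\le\eta$ and $\Delta(2)\le\varepsilon$, where $\varepsilon\le1$ tends to $\delta_*$ along the sequence. We show that this forces $\eta\ge\Phi(\rho)$. The theorem then follows by applying this fact to a slightly larger $\eta$ and using Lemma 1.

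*Step 1: two inequalities.* To an obstruction we associate the numbers

$$c:=\frac{\|A\mathbf v_S\|_2^2}{s}\in[0,2],\qquad h_0:=\frac1s\sum_{i\in S}h_i|v_i|^2\in[-1,1].$$

We also associate the measure $\mu$ on $[0,1]\times[-1,1]$ that places mass $|v_i|/s$ at the point $(u,h)=(|v_i|,h_i)$ for each $i\notin S$. Its total mass $|\mu|$ is at most $1$. For real $a,b$, the vector $\mathbf w=a\mathbf v_S-b\mathbf v_{\overline S}$ satisfies $A\mathbf w=(a+b)A\mathbf v_S$. Hence $\langle K\mathbf w,\mathbf w\rangle/s$ equals

$$Q(a,b):=c(a+b)^2-(1+h_0)a^2-b^2\int(1+h)u\,d\mu.$$

Let $0<\alpha\le1$, and let $\beta$ be a positive continuous function of $(u,h)$ with $\alpha+\int\beta\,d\mu\le\tau$. We apply (2) with the weights $\alpha$ on $S$ and $\min\{1,\beta(|v_i|,h_i)|v_i|\}$ off $S$. This gives

$$\pm Q(a,b)\le(\Delta(\tau)\mp h_0)\frac{a^2}{\alpha}+b^2\int(\Delta(\tau)\mp h)\max\Big\{u,\frac1\beta\Big\}\,d\mu.\tag{5}$$

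Next we apply Lemma 2 with $\tau=2$ and $\delta=\varepsilon$. On $S$, we take $p_i^\pm=1$ and $\theta_i=\sqrt2$, so that $g_i=4\sqrt2-6\varepsilon$. Off $S$, we take $p_i^\pm=|v_i|$ and $\theta_i=((1+h_i)|v_i|-h_i)/\varepsilon$, so that $g_i|v_i|=2\varepsilon\theta_i^2-2\varepsilon$. We obtain

$$4\sqrt2-6\varepsilon-2\varepsilon|\mu|+\frac2\varepsilon\int\big((1+h)u-h\big)^2d\mu\le0.\tag{6}$$

*Step 2: passage to the limit.* Along a subsequence, $c$ and $h_0$ converge and $\mu$ converges weakly. We keep the same names for the limits. Inequality (5) persists with $\Delta(2)$ replaced by $\delta_*$ and $\Delta(\rho)$ by $\eta$. This is immediate when $\alpha+\int\beta\,d\mu<\tau$, and the case of equality follows by scaling $\beta$.

Inequality (6) persists with $\varepsilon=\delta_*$, and its first three terms then add up to $\sqrt2(1-|\mu|)\ge0$. Therefore $\mu$ is a probability measure, and $(1+h)u=h$ on its support. We also have $|h|\le\min\{\delta_*,\eta\}$ there, so $u=h/(1+h)<1/2$. Consequently, the maximum in (5) equals $1/\beta$ whenever $\beta\le2$.

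*Step 3: identification of the limit.* Take $\tau=2$ and $\alpha=\beta=1$ in (5). The lower sign at $(a,b)=(\sqrt2+1,-1)$ and the upper sign at $(a,b)=(\sqrt2-1,1)$ give

$$2c\ge(1-\delta_*)(3+2\sqrt2)-\delta_*=1,\qquad2c\le(1+\delta_*)(3-2\sqrt2)+\delta_*=1.$$

So $c=1/2$, and both instances of (5) are equalities. Their right-hand sides are thus minimal at $\alpha=\beta=1$ among admissible choices.

Let $\bar h:=\int h\,d\mu$. In the first instance, take $\alpha=1$ and $\beta=1+\xi(h-\bar h)$ for small $\xi$. The derivative of the right-hand side at $\xi=0$ is $-\int(h-\bar h)^2d\mu$, and it must vanish. Thus $\mu$ is concentrated at a single point, which we call $(u,h)$.

Now take $\alpha=1-\xi$ and $\beta=1+\xi$ with small $\xi\ge0$ in both instances. The derivatives at $\xi=0$ are nonnegative, which means that

$$\delta_*+h_0\ge(3-2\sqrt2)(\delta_*+h),\qquad\delta_*-h_0\ge(3+2\sqrt2)(\delta_*-h).$$

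Adding these gives $h\ge1/2$. The first inequality then gives $h_0\ge-1/2$.

*Step 4: the constant of order $\rho s$.* If $\rho=0$, we already have $\eta\ge h\ge1/2$. Otherwise, (5) states that $\|M(\alpha,\beta)\|_{2\to2}\le\eta$ whenever $0<\alpha\le1$, $0<\beta\le1/u$, and $\alpha+\beta\le\rho$, where

$$M(\alpha,\beta):=\frac12\begin{pmatrix}-1&\sqrt{\alpha\beta}\\ \sqrt{\alpha\beta}&1\end{pmatrix}+\begin{pmatrix}(1-\alpha)(h_0+\frac12)&0\\0&(1-\beta)(h-\frac12)\end{pmatrix}.$$

The first matrix has eigenvalues $\pm\frac12\sqrt{1+\alpha\beta}$. There are three cases.

- If $\rho\le2$, take $\alpha=\beta=\rho/2$. The second matrix is positive semidefinite, so $\eta\ge\sqrt{4+\rho^2}/4$.
- If $2\le\rho\le1+1/u$, take $\alpha=1$ and $\beta=\rho-1$. The second matrix is negative semidefinite, so $\eta\ge\sqrt\rho/2$.
- If $\rho\ge1+1/u$, take $\alpha=1$ and $\beta=1/u=(1+h)/h$. Then $M(\alpha,\beta)+\mathrm{Id}$ is singular, so $\eta\ge1$.

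In each case, $\eta\ge\Phi(\rho)$. $\square$

*Remark 1.* The compactness argument gives no value for $\delta$, but (5) also yields explicit conditions. Suppose that a matrix with $\delta_{s+1}\le\eta$ and $\delta_{2s+1}\le\delta$ has an obstruction, and let $\bar h:=\int h\,d\mu$. The choices $(\alpha,\beta)=(\frac13,\frac23)$, $(\frac9{11},\frac2{11})$, and $(1,1)$ give

$$\begin{aligned}Q(1,2)&\le3(\eta-h_0)+6(\eta-\bar h),\\-Q(9,-2)&\le99(\eta+h_0)+22(\eta+\bar h),\\-Q(2,-1)&\le4(\delta+h_0)+(\delta+\bar h).\end{aligned}$$

Adding these with weights $9$, $1$, and $32$, we get $200(1+h_0)\le202\eta+160\delta+200h_0$. Hence recovery is guaranteed when

$$101\,\eta+80\,\delta<100.$$

For example, the bounds $\delta_{s+1}\le0.39$ and $\delta_{2s+1}\le0.75$ suffice together, although neither suffices alone. We do not determine the whole boundary for this pair of orders.

## 5 Normalized Columns

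In this section, we find the sharp threshold of every order when the columns of $A$ have unit norm. It is given by

$$\Psi(\tau):=\begin{cases}(\sqrt2-1)\,\tau,&0<\tau\le\sqrt2,\\ \sqrt{\tau^2-1}-\tau+1,&\tau\ge\sqrt2.\end{cases}$$

For $\tau=1$, the normalized examples of [3] give the upper bound $1/2$. Combining (1) with the comparison inequality of [10] gives the asymptotic lower bound $2/\sqrt{27}\approx0.385$.

**Theorem 2.** *Suppose that $\tau>0$ and $0\le\delta<\Psi(\tau)$. Then the bounds*

$$\delta_1=0\qquad\text{and}\qquad\Delta(\tau)\le\delta$$

*guarantee recovery.*

*Conversely, if $\delta>\Psi(\tau)$ and $s$ is large enough, there is a real matrix obeying these bounds for which some $s$-sparse vector is not a solution of* (BP).

*Remark 2.* The thresholds $1/3$ and $1/\sqrt2$ become $\Psi(1)\approx0.4142$ and $\Psi(2)\approx0.7321$. The ratio $t/\delta^2$ of [8], which is at least $4s$ for the thresholds (1), drops asymptotically to $(2+\sqrt3)s$ at $\tau=2$.

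Without the shift in the order, the theorem gives the conditions $\delta_s<\Psi(1-1/s)$ and $\delta_{2s}<\Psi(2-1/s)$. They improve on (1) for $s\ge6$ and $s\ge7$, respectively. The shift cannot simply be removed. Indeed, the $2s$ vertices of a regular simplex centered at the origin are linearly dependent and have $\delta_s=(s-1)/(2s-1)$, which is below $\sqrt2-1$ for $s\le3$.

We use one lemma for each direction. Both allow $\delta_1>0$, so that they also serve in Section 6.

**Lemma 3.** *Let $0\le\eta\le\delta\le1$ and $\theta\in\mathbb R$. Let $0<\alpha_\pm\le1$ and $0<\beta_-\le\beta_+$ satisfy $\alpha_\pm+\beta_\pm=\tau$. Suppose that, for all $h,h'\in[-\eta,\eta]$,*

$$(\delta+h)\beta_+\le2(1+h)\beta_-,\tag{7}$$

$$4(1+h)\theta>(\delta+h)\frac{(\theta+1)^2}{\alpha_-}+(\delta-h)\frac{(\theta-1)^2}{\alpha_+}+\frac{\delta+h'}{\beta_-}+\frac{\delta-h'}{\beta_+}.\tag{8}$$

*Then no matrix with $\delta_1\le\eta$ and $\Delta(\tau)\le\delta$ has an obstruction.*

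*Proof.* Given an obstruction, we apply Lemma 2 with $p_i^\pm=\alpha_\pm$ and $\theta_i=\theta$ on $S$, and with $p_i^\pm=\min\{1,\beta_\pm|v_i|\}$ off $S$. Put $B(h):=(\delta+h)/\beta_-+(\delta-h)/\beta_+$. For $i\notin S$ with $u:=|v_i|>0$, we choose $\theta_i$ so that $g_iu\ge-B(h_i)$, as follows.

- If $\beta_+u\le1$, then $\theta_i=0$ gives equality.
- If $\beta_-u\ge1$, then $\theta_i=1$ gives $g_i=4(1-\delta)\ge0$.
- If $\beta_-u<1<\beta_+u$, define $\theta_i\in(0,1)$ by $(1-\theta_i)^2=1/(\beta_+u)$. Then
$$g_iu+B(h_i)=\theta_iu\Big(4(1+h_i)-(\delta+h_i)\frac{\beta_+}{\beta_-}(2+\theta_i)(1-\theta_i)^2\Big).$$
This is nonnegative by (7), because $(2+\theta_i)(1-\theta_i)^2\le2$.

Let $B^*\ge0$ be the maximum of $B$ on $[-\eta,\eta]$. By (8), we have $g_i>B^*$ on $S$. Hence $\sum_ig_i|v_i|^2>B^*s-B^*\|\mathbf v_{\overline S}\|_1\ge0$, contradicting (4). $\square$

**Lemma 4.** *Let $0\le\eta\le\delta<1$ and $c,\nu>0$, and set*

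$$Q(a,b):=c(a+b)^2-(1-\eta)a^2-\nu b^2.\tag{9}$$

*Suppose that, for all $a,b\ge0$ and all $\alpha\in(0,1]$, $\beta>0$ with $\alpha+\beta\le\tau$,*

$$Q(a,b)\le(\delta+\eta)\frac{a^2}\alpha+(\delta-\eta)\frac{b^2}\beta,\qquad-Q(a,-b)\le(\delta-\eta)\frac{a^2}\alpha+(\delta+\eta)\frac{b^2}\beta.\tag{10}$$

*Then, for all large $s$, there is a real matrix with $\delta_1=\eta$ and $\Delta(\tau)\le\delta+o(1)$ for which some $s$-sparse vector is not a solution of* (BP).

*Proof.* Set $k:=s-\lceil\sqrt s\rceil$ and $n:=\lceil(1+\eta)k/\nu\rceil$. With $J_\ell$ the $\ell\times\ell$ matrix of ones, define

$$G:=\begin{pmatrix}(1-\eta)(\mathrm{Id}_k-J_k/k)&0\\0&(1+\eta)(\mathrm{Id}_n-J_n/n)\end{pmatrix}+\frac ckJ_{k+n}.$$

This matrix is positive semidefinite, so $G=A^*A$ for a real matrix $A$. It annihilates the vector equal to $1/k$ on the first block and to $-1/n$ on the second.

Let $\mathbf u=(\mathbf u_1,\mathbf u_2)$ be a real $(\lceil\tau s\rceil+1)$-sparse unit vector, and let $a\sqrt k$ and $b\sqrt k$ be the sums of the entries of its two blocks. By the Cauchy–Schwarz inequality, $a^2\le\alpha\|\mathbf u_1\|_2^2$ and $b^2\le\beta\|\mathbf u_2\|_2^2$ for some $\alpha\in(0,1]$ and $\beta>0$ with $\alpha+\beta\le\tau+o(1)$. Uniformly in $\mathbf u$,

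$$\langle G\mathbf u,\mathbf u\rangle-1=-\eta\|\mathbf u_1\|_2^2+\eta\|\mathbf u_2\|_2^2+Q(a,b)+o(1).$$

Note that $Q(|a|,-|b|)\le Q(a,b)\le Q(|a|,|b|)$. After shrinking $\alpha$ and $\beta$ by a factor $1-o(1)$, we can apply (10) to obtain $\Delta(\tau)\le\delta+o(1)$.

We now rescale the columns by factors $1+O(1/s)$, so that their squared norms are exactly $1-\eta$ on the first block and $1+\eta$ on the second. This changes $\Delta(\tau)$ by $O(1/s)$. The rescaled null vector $\mathbf v$ has $\ell_1$-norm $1+O(1/s)$ on each block. Let $S$ consist of the first block and $\lceil\sqrt s\rceil$ indices of the second. For large $s$,

$$\|\mathbf v_S\|_1-\|\mathbf v_{\overline S}\|_1\ge2\sqrt s/n-O(1/s)>0.$$

Thus $-\mathbf v_{\overline S}$ has the same measurements as $\mathbf v_S$ and a smaller $\ell_1$-norm. $\square$

To check (10), we use the Cauchy–Schwarz bound $a^2/\alpha+b^2/\beta\ge(a+b)^2/\tau$. For $\tau>1$, we also use its refinement

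$$\frac{a^2}\alpha+\frac{b^2}\beta\ge a^2+\frac{b^2}{\tau-1}-\frac{\big(b-(\tau-1)a\big)_+^2}{\tau(\tau-1)}.\tag{11}$$

When $b\ge(\tau-1)a$, the right-hand side is just $(a+b)^2/\tau$. Otherwise, the convex function $a^2/\alpha+b^2/(\tau-\alpha)$ has a negative derivative at $\alpha=1$, so its minimum on $(0,1]$ is attained there.

*Proof (of Theorem 2).* We choose the parameters

$$\begin{aligned}&\theta:=\sqrt2,&&\alpha_-:=\tau/\sqrt2,&&\beta_-:=\tau/(2+\sqrt2)&&\text{if }\tau\le\sqrt2,\\&\theta:=\tau/\sqrt{\tau^2-1},&&\alpha_-:=1,&&\beta_-:=\tau-1&&\text{if }\tau\ge\sqrt2,\end{aligned}$$

and in both cases $\beta_+:=\tau/\theta$ and $\alpha_+:=\tau-\beta_+\in(0,1)$. The ratio $R:=\beta_+/\beta_-$ equals $1+\sqrt2$ in the first case and $\sqrt{(\tau+1)/(\tau-1)}$ in the second.

For $\eta=0$, the right-hand side of (8) equals, in the two cases,

$$\delta\,\frac{(\theta+2)^2+\theta^2}{\tau}=\frac{4\theta\delta R}{\tau}\qquad\text{and}\qquad\delta\Big((\theta+1)^2+\frac1{\tau-1}+\frac{\theta^2}\tau\Big)=2\theta\delta(1+R).$$

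So (8) reads $\delta<\tau/R$ and $\delta<2/(1+R)$, respectively. In both cases this is $\delta<\Psi(\tau)$. It implies $\delta R<2$, which is (7) with strict inequality. Both conditions therefore persist when $\delta$ and $\eta$ are slightly increased, and Lemmas 3 and 1 give the direct statement.

For the converse, we apply Lemma 4 with $\eta=0$, $\delta=\Psi(\tau)$, and

$$Q(a,b):=\frac\delta\tau(a+b)^2-\frac1\theta\big(a-(\theta-1)b\big)^2.$$

This has the form (9), with $c=\delta/\tau+1-1/\theta$ and $\nu=\theta-1$. The first inequality in (10) follows from $Q(a,b)\le\delta(a+b)^2/\tau$. It remains to check the second one.

If $\tau\le\sqrt2$, then $\delta/\tau=\theta-1=\sqrt2-1$. The Cauchy–Schwarz inequality gives $(a+(\theta-1)b)^2/\theta\le2(\delta/\tau)(a^2+b^2)$. Hence $-Q(a,-b)\le\delta(a+b)^2/\tau$, as required.

If $\tau\ge\sqrt2$, then

$$c=\frac1\tau,\qquad\delta+c-1=\frac1{\tau(\theta+1)},\qquad\frac\delta{\tau-1}+c-\nu=\frac{\theta+1}\tau,$$

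so that

$$-Q(a,-b)=\delta\Big(a^2+\frac{b^2}{\tau-1}\Big)-\frac{\theta+1}{\tau}\Big(b-\frac a{\theta+1}\Big)^2.$$

The quantity $(\theta+1)(\tau-1)$ increases with $\tau$ and equals $1$ at $\tau=\sqrt2$. The subtracted term is therefore at least $(b-(\tau-1)a)_+^2/(\tau(\tau-1))$. Since $\delta<1$, the required inequality follows from (11). $\square$

## 6 Nearly Normalized Columns

In this section, we find the sharp threshold for $\delta_{2s+1}$ as a function of $\delta_1$. It lies on the curve

$$(\eta(r),\delta(r)):=\frac{2\,(r^2-1,\ r^2+1)}{r^2+r+\sqrt{(r^2+2)(3r^2-2r+3)}},\qquad1\le r\le1+\sqrt2.$$

**Theorem 3.** *Suppose that $1\le r\le1+\sqrt2$ and $0\le\delta<\delta(r)$. Then the bounds*

$$\delta_1\le\eta(r)\qquad\text{and}\qquad\delta_{2s+1}\le\delta$$

*guarantee recovery.*

*Conversely, if $\delta>\delta(r)$ and $s$ is large enough, there is a real matrix obeying these bounds for which some $s$-sparse vector is not a solution of* (BP).

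*Remark 3.* The curve runs from $(0,\sqrt3-1)$ to $(1/2,1/\sqrt2)$, passing approximately through $(0.2745,0.7138)$ at $r=3/2$. For a bound on $\delta_1$ larger than $1/2$, the threshold stays at $1/\sqrt2$, by [5] and Theorem 1. Every bound on $\delta_1$ is thus covered.

*Proof.* We set

$$\theta:=\sqrt{\frac{3r^2-2r+3}{r^2+2}},\qquad q:=\frac4{r^2+r+\theta(r^2+2)},$$

so that $\delta(r)-\eta(r)=q$ and $\delta(r)+\eta(r)=qr^2$. We have $\theta>1$, and hence $\delta(r)<1$. Moreover,

$$2-\theta^2=\frac{1+2r-r^2}{r^2+2}\ge0,\qquad\theta^2-(r-1)^2=\frac{(r^2+1)(1+2r-r^2)}{r^2+2}\ge0.$$

It follows that $0<r(\theta-1)\le1$ and $\theta+1\ge r$.

For the direct statement, we use Lemma 3 with $\tau=2$, $\alpha_-=\beta_-=1$, and

$$\beta_+:=\frac2{1+r(\theta-1)}\in[1,2),\qquad\alpha_+:=2-\beta_+.$$

Condition (7) holds whenever $\eta\le\delta\le1$. The left-hand side of (8) minus its right-hand side is affine in $h$ and $h'$, with slopes $(\theta-1)^2(1/\alpha_+-1)\ge0$ and $1/\beta_+-1\le0$. The worst case is therefore $h=-\eta$, $h'=\eta$. At $(\eta,\delta)=(\eta(r),\delta(r))$, the right-hand side of (8) is then

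$$q\Big((\theta+1)^2+r^2+\frac{(1+r(\theta-1))^2}2\Big)=q\theta\big(\theta(r^2+2)+2+r-r^2\big)=4\theta\,(1-\eta(r)),\tag{12}$$

which equals the left-hand side. Hence (8) holds for $\eta=\eta(r)$ and every $\delta<\delta(r)$, and it persists when $\eta$ and $\delta$ are slightly increased. We may assume $\delta>\eta(r)$, so Lemmas 3 and 1 apply.

For the converse, we define

$$\lambda_\pm:=\frac q4\Big(r^2+2\pm\frac{r^2-r+2}\theta\Big).$$

Comparing the coefficients of $a^2$, $ab$, and $b^2$ shows that the following two expressions agree:

$$Q(a,b):=\frac q2(ra+b)^2-\lambda_+\big(a-(\theta-1)b\big)^2=\lambda_-\big(a+(\theta+1)b\big)^2-q(a^2+r^2b^2).$$

The coefficient of $2ab$ is

$$c=\frac{qr}2+\lambda_+(\theta-1)=\lambda_-(\theta+1),$$

so $c\ge qr/2$ and $\lambda_->0$. It exceeds the coefficient of $a^2$ by $\lambda_-\theta+q$, which equals $1-\eta(r)$ by (12). It exceeds the coefficient of $b^2$ by $\nu:=q(r-1)/2+\lambda_+\theta(\theta-1)>0$. Thus $Q$ has the form (9).

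The first expression for $Q$ gives

$$Q(a,b)\le\frac q2(ra+b)^2\le\frac{qr^2a^2}\alpha+\frac{qb^2}\beta.$$

Next, since $\theta+1\ge r$ and $c\ge qr/2$, we have

$$\lambda_-\big((\theta+1)b-a\big)^2=c(\theta+1)\Big(b-\frac a{\theta+1}\Big)^2\ge\frac q2(rb-a)_+^2.$$

The second expression for $Q$, together with (11) applied to $(a,rb)$, now gives $-Q(a,-b)\le qa^2/\alpha+qr^2b^2/\beta$. So (10) holds at $(\eta(r),\delta(r))$, and Lemma 4 completes the proof. $\square$

## Appendix: Proof of Proposition 1

We first prove a rounding statement. *Let $f$ be a real polynomial of degree at most two that is affine in each variable, and let*

$$\mathscr C:=\Big\{\mathbf p\in[0,1]^N:\sum_ip_i\le t\Big\}.$$

*Then there is a set $T$ with $|T|\le t+1$ and $f(\mathbf 1_T)\le\min_{\mathscr C}f$.*

The argument begins with the two-coordinate moves of pipage rounding [1]. By duality, the statement concerns the existence of pairwise independent Bernoulli variables with a bounded sum; see [11] for related questions.

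Take a minimizer $\mathbf p$ with as few non-integer entries as possible. If there are none, we are done. Otherwise, we freeze the integer entries and reduce $t$ accordingly, so we may assume that $0<p_i<1$ for all $i$. If $\sum_ip_i<t$, then $f$ is constant along the first coordinate, and we could set $p_1=0$. Hence $\sum_ip_i=t$, and $N\ge t+1$.

Write the quadratic part of $f$ as $-\langle W\mathbf p,\mathbf p\rangle$, where $W$ is symmetric with zero diagonal. We can transfer mass between any two coordinates in either direction, and we can decrease any coordinate. By minimality, all partial derivatives of $f$ at $\mathbf p$ therefore have a common value $-\lambda\le0$, and all entries of $W$ are nonnegative. For every vector $\mathbf e$, we have

$$f(\mathbf p+\mathbf e)=f(\mathbf p)-\lambda\sum_ie_i-\langle W\mathbf e,\mathbf e\rangle.\tag{13}$$

Let $T$ minimize $f(\mathbf 1_T)$ among sets of size $t+1$. Write $\mathbf e:=\mathbf 1_T-\mathbf p=\mathbf a-\mathbf b$, with $\mathbf a:=(\mathbf 1-\mathbf p)_T$ and $\mathbf b:=\mathbf p_{\overline T}$. If $\kappa:=\sum_jb_j$, then $\sum_ia_i=\kappa+1$. By (13), we need to show that $-\langle W\mathbf e,\mathbf e\rangle\le\lambda$. This is clear when $\kappa=0$, since $\mathbf e$ then has nonnegative entries.

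Suppose that $\kappa>0$. Exchanging $i\in T$ with $j\notin T$ cannot decrease $f$, so

$$(W\mathbf e)_j-(W\mathbf e)_i\le W_{ij}.$$

Multiplying by $a_ib_j$ and summing over $i$ and $j$ gives

$$(\kappa+1)\langle W\mathbf e,\mathbf b\rangle-\kappa\langle W\mathbf e,\mathbf a\rangle\le\langle W\mathbf a,\mathbf b\rangle,\qquad\text{i.e.,}\qquad-\kappa\langle W\mathbf e,\mathbf e\rangle\le\langle W\mathbf b,\mathbf b\rangle.$$

On the other hand, $\mathbf p-\mathbf b\in\mathscr C$, so minimality and (13) give $\langle W\mathbf b,\mathbf b\rangle\le\lambda\kappa$. This proves the rounding statement.

Now let $\mathbf p$ and $\mathbf u$ be as in Proposition 1. Set $w_i:=u_i/p_i$ when $p_i>0$ and $w_i:=0$ otherwise, and consider

$$f(\boldsymbol\xi):=\sum_i(\delta_{t+1}\mp h_i)|w_i|^2\xi_i\mp\sum_{i\ne j}\Re(K_{ij}\overline{w_i}w_j)\,\xi_i\xi_j.$$

For every set $T$ with $|T|\le t+1$, we have

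$$f(\mathbf 1_T)=\delta_{t+1}\|\mathbf w_T\|_2^2\mp\langle(A^*A-\mathrm{Id})\mathbf w_T,\mathbf w_T\rangle\ge0.$$

The rounding statement then gives $f(\mathbf p)\ge0$, which is (2). $\square$

## References

1. Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. **8**, 307–328 (2004).
2. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. In: Advances in Neural Information Processing Systems 25 (2012).
3. Cai, T.T., Wang, L., Xu, G.: New bounds for restricted isometry constants. IEEE Trans. Inf. Theory **56**, 4388–4394 (2010).
4. Cai, T.T., Zhang, A.: Sharp RIP bound for sparse signal and low-rank matrix recovery. Appl. Comput. Harmon. Anal. **35**, 74–93 (2013).
5. Cai, T.T., Zhang, A.: Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory **60**, 122–132 (2014).
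6. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inf. Theory **51**, 4203–4215 (2005).
7. Davies, M.E., Gribonval, R.: Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inf. Theory **55**, 2203–2214 (2009).
8. Foucart, S.: Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants. In: Approximation Theory XIII: San Antonio 2010, pp. 65–77. Springer (2012).
9. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013).
10. Koiran, P., Zouzias, A.: On the certification of the restricted isometry property. arXiv:1103.4984 (2011).
11. Ramachandra, A., Natarajan, K.: Tight probability bounds with pairwise independence. arXiv:2006.00516 (2020).
12. Zhang, R., Li, S.: A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$. IEEE Trans. Inf. Theory **64**, 1699–1705 (2018).
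13. Zhang, R.Y.: Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018 (2026).
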